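# The Topological Critical Point of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient descent on a wide nonlinear network has a sharp topological phase transition in the learning rate $\eta$, and we compute the critical point. The result covers two-layer softplus networks with both layers trained from random initialization, any number of samples, arbitrary labels, and an even Lipschitz loss such as log-cosh. We assume that at most one direction is unstable at initialization. The critical point is $\eta_c=2/\lambda_*$, where $\lambda_*$ is the smallest sharpness the network can have on the data. Below $\eta_c$, training converges to zero loss and distances between neurons change by at most a constant factor for all time, even at the edge of stability. Above $\eta_c$, the predictions first lock into an oscillation around the labels, and then the incoming weights of all neurons contract exponentially to a single point. For centered inputs, $\eta_c=2/(\ln 2)^2$. The proof identifies the wide limit of gradient descent beyond the stability threshold as an explicit gradient flow of the neuron distribution.

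## 1 Introduction

Wide networks are well understood at small learning rates. Practical training, however, often runs at the edge of stability, where the iterates oscillate and the small-step theories no longer apply (Cohen et al., 2021). A basic question is what this oscillation does to the neurons.

Yang et al. (2025) proposed a topological answer. They proved that a step of a permutation-equivariant, $K$-Lipschitz learning rule is a homeomorphism of the set of neurons when $\eta<1/K$. They suggested that training with larger steps has two phases: it first learns the task, and then merges neurons and loses expressivity. Above $1/K$ their theorem permits merging but does not show that it happens. They left open both the conditions for a transition and a description of learning beyond it.

We answer both questions for a class of two-layer networks of large width $N$. We show that:

1. Beyond the stability threshold, the neurons follow an explicit gradient flow on the time scale of $N$ steps, up to an error $O(N^{-1/2})$.
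2. Below a critical rate $\eta_c$, the oscillation lowers the sharpness to $2/\eta$ and dies out. The topology of the neurons survives for all time.
3. From $\eta_c$ on, the oscillation drives the incoming weights of all neurons to one point.

The central result is Theorem 2, which locates the **topological critical point**. It concerns plain full-batch gradient descent, without noise or weight decay, and makes no assumption about the trajectory.

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 presents the theory, Section 5 applies it to softplus and sigmoid networks, and Section 6 discusses its scope. The proofs are in the appendix.

## 2 Background

**Edge of Stability.** At small learning rates, a wide network in the neural tangent kernel (NTK) parameterization stays near its initialization (Jacot et al., 2018). Larger rates change the kernel (Lewkowycz et al., 2020). The idea that oscillation produces a drift toward lower sharpness is due to earlier work. It appears in Ma et al. (2022), in the limit theorem of Arora et al. (2022) for normalized gradient descent, and in self-stabilization and central flows (Damian et al., 2023; Cohen et al., 2025; see also arXiv:2612.30515).

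**Critical Learning Rates.** Ahn et al. (2023) and Song and Yun (2023) analyze the kind of loss we use, for single-neuron or linear models with one sample. MacDonald and Vidal (2026) identify the critical step size near a manifold of flat minima, including a $t^{-1/2}$ rate at the threshold. Theorem 2 has the same trichotomy as this local theory. It holds from random initialization for a nonlinear network with many samples, and it determines the fate of every neuron.

**Merging of Neurons.** Gradient noise can attract training to networks with identical neurons (Chen et al., 2023). Gatmiry et al. (2024) prove merging for the small-step limit of label-noise SGD with linearly independent inputs. Liang et al. (2026) obtain a finite effective width from a mean-field analysis of noisy SGD. In our setting the updates are deterministic, and merging is switched on by the learning rate alone.

## 3 Preliminaries

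**Notations.** On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_j u_jv_j$ and its norm $\|\cdot\|$. Scalar functions act entrywise, and $\mathbf 1$ is the all-ones vector. The Euclidean norm on weights is $|\cdot|$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Positive constants $c,C$ may change from line to line and never depend on $N$.

**Problem Setting.** Fix $n\geq 2$ samples with labels $y\in\mathbb R^n$. A neuron is a pair $\theta=(a,w)\in\mathbb R\times\mathbb R^d$, and $\sigma_j(w)$ is its activation on sample $j$. The main example is $\sigma_j(w)=\ln(1+e^{w\cdot x_j})$. The prediction errors and the loss are
$$F_j=\frac1{\sqrt N}\sum_{i=1}^N a_i\sigma_j(w_i)-y_j,\qquad L=\frac1n\sum_{j=1}^n\ell(F_j).$$
For $r\in\mathbb R^n$, put
$$\psi_r(w)=\langle r,\sigma(w)\rangle,\qquad V_r(\theta)=a\psi_r(w),\qquad W_r=|\nabla V_r|^2=\psi_r^2+a^2|\nabla\psi_r|^2 .$$
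With $\varepsilon=N^{-1/2}$, gradient descent on $L$ reads
$$\theta_i^{(t+1)}=\theta_i^{(t)}-\eta\varepsilon\nabla V_{r_t}(\theta_i^{(t)}),\qquad r_t=\ell'(F_t),\tag{1}$$
where $F_t\in\mathbb R^n$ is the error vector at step $t$.

The tangent kernel of a neuron distribution $\mu$ is the matrix
$$(H_\mu)_{jk}=\frac1n\int\kappa_{jk}\,d\mu,\qquad \kappa_{jk}=\sigma_j\sigma_k+a^2\nabla\sigma_j\cdot\nabla\sigma_k .$$
It satisfies $\langle r,H_\mu r\rangle=\int W_r\,d\mu$. We call $\lambda_1(H_\mu)$ the *sharpness*. For the losses below, it is the top Hessian eigenvalue at a point of zero loss.

We assume the following properties throughout.

- **(P1) Loss.** The function $\ell$ is even and real analytic, with $\ell(0)=0$, $\ell''>0$, $\ell''(0)=1$ and $\ell^{(4)}(0)<0$. Its derivative is bounded, and is strictly concave on $(0,\infty)$. Examples are $\ln\cosh z$ and $\sqrt{1+z^2}-1$.
- **(P2) Activations.** The functions $\sigma_j$ are real analytic and linearly independent. They have bounded first and second derivatives, and $|\nabla\sigma_j|<\sigma_j$.
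- **(P3) Initialization.** The neurons are drawn independently from a law $\mu_0$ that is invariant under $a\mapsto-a$. Its support $S$ is a compact subset of $[-1,1]\times\mathbb R^d$ with nonempty interior.

By P2, $\kappa_{jk}>0$ whenever $|a|\le1$. To locate the critical point exactly, we use one more property.

- **(P4) Convexity.** Each $\sigma_j$ is convex. The sum $\sum_j\sigma_j$ has positive definite Hessian and tends to infinity with $|w|$.

Section 5 verifies P2 and P4 for softplus networks.

## 4 Topological Phases of Gradient Descent

We begin with two lemmas about a frozen kernel. If $M=\eta H$ were constant, the errors would follow $F\mapsto F-M\ell'(F)$. The sign-corrected errors $G_t=(-1)^tF_t$ would then follow
$$T_M(G)=M\ell'(G)-G .$$
Fixed points of $T_M$ are oscillations $F_t=(-1)^tG$. Let $\ell^*$ be the convex conjugate of $\ell$, and define
$$E(M)=\sup_r\Big\{\tfrac14\langle r,Mr\rangle-\langle\mathbf 1,\ell^*(r)\rangle\Big\},\tag{2}$$
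where each $r_j$ ranges over $\ell'(\mathbb R)$. This function is convex and Lipschitz. It vanishes when $\lambda_1(M)\le2$, because $\ell^*(z)\ge z^2/2$.

Let $\mathcal O$ be the open set of symmetric matrices with positive entries and $\lambda_1>2$. For positive definite $M$, write $\|v\|_M^2=\langle v,M^{-1}v\rangle$.

**Lemma 1 (In-Phase Oscillation).** *Let $M\in\mathcal O$.*

*(a) The map $T_M$ has exactly one fixed point $g=g(M)$ with positive entries, and it depends smoothly on $M$. The vector $\rho(M)=\ell'(g)$ attains the supremum in (2).*

*(b) If $M$ is positive definite, then $T_M'(g)$ is a strict contraction in $\|\cdot\|_M$.*

*(c) We have $E(M)=\langle\mathbf 1,\ell(g)-\frac12g\,\ell'(g)\rangle\ge c\min\{\lambda_1(M)-2,1\}^2$. On bounded subsets of $\mathcal O$, $c\|\rho\|^4\le E\le C\|\rho\|^4$.*

**Lemma 2 (Phase Locking).** *Let $M\in\mathcal O$ be positive definite with $\lambda_2(M)<2$. For almost every $G$, the iterates $T_M^t(G)$ converge to $g(M)$ or to $-g(M)$.*

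For log-cosh, the equation $2g=M\tanh g$ is the mean-field equation of a ferromagnet. The uniqueness argument is that of Krasnosel'skii (1964). Related variational descriptions of two-cycles appear in Marcus and Westervelt (1989) and Litman (2026).

### 4.1 The Limiting Dynamics

Two steps of (1) with opposite $r$ cancel to first order. What remains is a displacement $-\frac{\eta^2}{2N}\nabla W_r$. In the time $\tau=t/N$, this leads to a flow $\Psi_\tau$ of the neuron set, with $\Psi_0=\mathrm{id}$:
$$\partial_\tau\Psi_\tau(\theta)=-\frac{\eta^2}4\nabla W_{\rho_\tau}(\Psi_\tau(\theta)),\qquad \rho_\tau=\rho(\eta H_\tau).\tag{3}$$
Here $H_\tau$ is the kernel of $\mu_\tau$, the image of $\mu_0$ under $\Psi_\tau$. With $\psi=\psi_{\rho_\tau}$, the equation reads
$$\dot a=-\tfrac{\eta^2}2\,a|\nabla\psi|^2,\qquad \dot w=-\tfrac{\eta^2}2\,(\psi I+a^2\nabla^2\psi)\nabla\psi .$$
Write $g_\tau=g(\eta H_\tau)$ and $E_\tau=E(\eta H_\tau)$. Let $\eta_0=2/\lambda_1(H_0)$ be the stability threshold at initialization.

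**Lemma 3.** *If $\eta>\eta_0$, then (3) has a unique solution for all $\tau\ge0$. The kernel $H_\tau$ stays positive definite, $\eta H_\tau\in\mathcal O$, and*
$$\dot E_\tau=-\frac{\eta^3}{16}\int|\nabla W_{\rho_\tau}|^2\,d\mu_\tau .\tag{4}$$

**Theorem 1.** *Suppose $\eta_0<\eta<2/\lambda_2(H_0)$. For all $\tau_1,p>0$ there are $C$ and $q\in(0,1)$ such that, for all large $N$, the following holds with probability at least $1-p$. For one choice of sign and all $t\le\tau_1N$,*
$$\max_i\big|\theta_i^{(t)}-\Psi_{t/N}(\theta_i^{(0)})\big|\le \frac C{\sqrt N},\qquad \|G_t\mp g_{t/N}\|\le Cq^t+\frac C{\sqrt N},$$
$$\|F_t+F_{t+1}\|\le Cq^t+\frac CN .$$

Training therefore has two phases. In the first $O(\log N)$ steps the neurons barely move, and the average of two consecutive predictions comes within $O(1/N)$ of the labels. Over the next $\Theta(N)$ steps that fit is maintained while the neurons move by distances of order one. The labels do not appear in (3), since displacements of size $N^{-1/2}$ suffice to fit them.

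### 4.2 The Critical Point

Under P4, define
$$\lambda_*=\min_w\frac1n\sum_j\sigma_j(w)^2,\qquad \eta_c=\frac2{\lambda_*},$$
and let $w_*$ be the minimizer.

**Proposition 1.** *Under P4, every neuron distribution $\mu$ with finite second moments satisfies*
$$\lambda_1(H_\mu)\ge\lambda_*+c\int|w-w_*|^2\,d\mu .$$

The point mass at $(0,w_*)$ attains equality. Hence $\lambda_*$ is the smallest possible sharpness, and $\eta_0<\eta_c$.

**Theorem 2 (Main).** *Assume P1–P4 and $\eta<2/\lambda_2(H_0)$. There are constants $c,C$, independent of $N$ and $\tau$, such that the following hold with probability tending to one as $N\to\infty$.*

*i. If $\eta<\eta_0$, the loss converges to zero and every neuron stays within $o(1)$ of its initial position.*

*ii. If $\eta_0<\eta<\eta_c$, gradient descent converges to a point of zero loss with sharpness $2/\eta+o(1)$. For all neurons $i,i'$ and all $t\ge0$,*
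$$C^{-1}|\theta_i^{(0)}-\theta_{i'}^{(0)}|\le|\theta_i^{(t)}-\theta_{i'}^{(t)}|\le C|\theta_i^{(0)}-\theta_{i'}^{(0)}| .$$

*iii. If $\eta=\eta_c$, then for each fixed $\tau>0$ and $t=\lfloor\tau N\rfloor$,*
$$\frac1N\sum_i|w_i^{(t)}-w_*|^2\le \frac C\tau .$$

*iv. If $\eta>\eta_c$, there is a deterministic point $w_\eta$ such that, for each fixed $\tau>0$ and $t=\lfloor\tau N\rfloor$,*
$$\max_i|w_i^{(t)}-w_\eta|\le Ce^{-c\tau}.$$

*In cases ii and iv, $\Psi_\tau$ converges uniformly on $S$ to a map $\Psi_\infty$. In case ii, $\Psi_\infty$ is a homeomorphism onto its image, and the limiting kernel has rank $n$. In case iv, $\Psi_\infty$ maps $S$ into the segment $[-1,1]\times\{w_\eta\}$, and the limiting kernel has rank at most $d+1$.*

In case ii the network can escape the instability by deforming its neuron set, and it stops as soon as it has done so. In case iv no neuron distribution is stable, so the deformation continues until the incoming weights coincide. Every loop and cavity of $S$ disappears, and the kernel becomes that of a single neuron.

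**Role of $\lambda_2$.** The condition $\eta<2/\lambda_2(H_0)$ involves only the initialization. It is used once, to make all samples start oscillating in phase. Positivity of the kernel entries then keeps them in phase, whatever the other eigenvalues do later.

### 4.3 Without Convexity

Without P4 the neurons may have several destinations, but a dichotomy remains.

**Theorem 3.** *Let $\eta>\eta_0$. At least one of the following holds.*

*i. The sharpness $\lambda_1(H_\tau)$ converges to $2/\eta$.*

*ii. As $\tau\to\infty$ outside a set of finite measure, every vague limit point of $\mu_\tau$ is carried by $\{(a,w):\nabla\psi_r(w)=0\}$ for some $r\ne0$.*

*The second alternative holds whenever $\eta\inf_w\psi_{\mathbf 1}(w)^2>2$.*

Vague convergence tests against compactly supported functions, so it allows neurons to escape to infinity.

## 5 Examples: Softplus and Sigmoid

Let the inputs satisfy $0<|x_j|\le1$ and $x_j\ne\pm x_k$ for $j\neq k$. Put $\Sigma=\frac1n\sum_jx_jx_j^\top$.

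### 5.1 Softplus

**Proposition 2.** *The activations $\sigma_j(w)=\ln(1+e^{w\cdot x_j})$ satisfy P2. They satisfy P4 if no closed half-space through the origin contains all the inputs. If the inputs span $\mathbb R^d$ and sum to zero, then*
$$\eta_c=2/(\ln2)^2\approx4.16,\qquad w_*=w_\eta=0 .$$
*If $\mu_0$ is uniform on $[-1,1]^{1+d}$, then $\lambda_2(H_0)<\frac34\lambda_1(\Sigma)$.*

For centered isotropic inputs, $\lambda_1(\Sigma)\le1/d$. The hypothesis of Theorem 2 then holds for every $\eta\le8d/3$, which includes the transition as soon as $d\ge2$.

### 5.2 Sigmoid

The sigmoid is the activation used in the experiments of Yang et al. (2025).

**Proposition 3.** *The activations $\sigma_j(w)=1/(1+e^{-w\cdot x_j})$ satisfy P2. There is an integer $m(n,d)$ such that, for almost every choice of inputs, every $\psi_r$ with $r\ne0$ has at most $m(n,d)$ critical points.*

Suppose every closed half-space through the origin contains at least a fraction $h>0$ of the inputs. Then $\psi_{\mathbf 1}\ge h/2$, so the second alternative of Theorem 3 holds for $\eta>8/h^2$. The incoming weights that remain bounded condense onto finitely many points.

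## 6 Discussion

We have proved the two-phase picture of Yang et al. (2025) for a concrete class of networks and found its critical point. The scope is narrower than that of their invariance theorem. Our dynamical results exclude the square loss, cross-entropy and ReLU, and the required width depends on the data. The collapse is asymptotic: for $\eta\ge\eta_c$ we follow the network for any fixed multiple of $N$ steps, and claim nothing about later times.

**Topology.** Each step of (1) is within $O(N^{-1/2})$ of the identity in $C^1$ on the neuron set. It is therefore a homeomorphism, even above $\eta_c$. The breakdown comes from many small contractions whose total is infinite. Thus $1/K$ is a sufficient bound for invariance, but it is not where the transition occurs. With $K$ read as the initial sharpness, $\eta_c>2/K$.

**Phase Transition.** The spread of the incoming weights is an order parameter. It has a positive limit below $\eta_c$, is $O(\tau^{-1/2})$ at $\eta_c$, and decays exponentially above. Proposition 1 also applies to the square loss, at every width. There it forces any zero-loss point of sharpness at most $2/\eta$ to have spread $O(\sqrt{\eta_c-\eta})$ as $\eta\uparrow\eta_c$.

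**Deep Learning Theory.** The NTK approximation fails above $\eta_0$, but a mean-field description survives. Equation (3) is the Wasserstein gradient flow of the convex functional $\mu\mapsto\eta E(\eta H_\mu)$. It remains open how this second phase changes predictions away from the training set.

## A Proofs of Theoretical Results

Let $\Delta(G)=\operatorname{diag}(\ell'(G_j)/G_j)$, with entry $1$ where $G_j=0$. Then $T_M(G)=(M\Delta(G)-I)G$. By P1,
$$0<\ell''(z)<\ell'(z)/z<1\qquad(z\ne0).\tag{5}$$
If $M$ is positive definite and $D$ is diagonal, then $MD$ is self-adjoint for $\|\cdot\|_M$ and has the same eigenvalues as $M^{1/2}DM^{1/2}$.

### A.1 Proof of Lemma 1

The derivative $(\ell^*)'=(\ell')^{-1}$ blows up at the ends of $\ell'(\mathbb R)$, while $Mr$ stays bounded. So the supremum in (2) is attained at a critical point.

Near zero, $\ell^*(z)\le z^2/2+Cz^4$. Testing small multiples of the top eigenvector gives $E\ge c\min\{\lambda_1-2,1\}^2>0$. Replacing $r$ by its entrywise absolute value does not decrease the objective. Hence there is a nonzero maximizer $\rho\ge0$. The vector $g=(\ell')^{-1}(\rho)$ solves $2g=M\ell'(g)$, so its entries are positive.

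Let $g'$ be another positive solution, and suppose $s=\min_jg'_j/g_j<1$. Strict concavity gives $\ell'(g')\ge\ell'(sg)>s\ell'(g)$. Therefore $g'>sg$ in every entry, a contradiction. Thus $g'\ge g$, and by symmetry $g'=g$.

The positive matrix $M\Delta(g)$ has the positive eigenvector $g$ with eigenvalue $2$, so its spectral radius is $2$. Put $D=\operatorname{diag}\ell''(g)$. By (5), $MD$ has spectral radius less than $2$. The implicit function theorem now gives smoothness. If $M$ is positive definite, the eigenvalues of $MD$ lie in $(0,2)$, which proves (b).

Substituting $M\rho=2g$ and $\ell^*(\rho)=g\rho-\ell(g)$ into (2) gives the formula in (c). The function $\ell(z)-\frac12z\ell'(z)$ is increasing for $z>0$ by (5), and is asymptotic to $-\ell^{(4)}(0)z^4/24$ at zero. Since $g$ is bounded when $M$ is, the last claim follows. ∎

### A.2 Proof of Lemma 2

Let $Q(G)=\langle\mathbf 1,\ell(G)\rangle-\|G\|_M^2$. If $G'=T_M(G)$, then $\ell'(G)=M^{-1}(G+G')$, so
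$$Q(G')-Q(G)=\big\langle\mathbf 1,\ \ell(G')-\ell(G)-\ell'(G)(G'-G)\big\rangle\ge0 .$$
Since $Q\to-\infty$ at infinity, every orbit is bounded. On a bounded set the increment is at least $c\|G'-G\|^2$. Hence the steps tend to zero and all limit points are fixed.

If $G\ne0$ is fixed, then $M\Delta(G)G=2G$. We have $\lambda_2(M\Delta(G))\le\lambda_2(M)<2$, so $2$ is the top eigenvalue. By Perron–Frobenius, all entries of $G$ have the same sign. The fixed points are therefore $0$ and $\pm g$, and every orbit converges to one of them.

The origin is hyperbolic, with one expanding direction. An orbit converging to it eventually lies in its local stable manifold, a null set. The map $T_M$ is analytic, and $\det T_M'$ is not identically zero because $T_M'\to-I$ when all coordinates tend to infinity. So preimages of null sets are null, and the basin of the origin is null. ∎

### A.3 Proof of Lemma 3

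Equation (3) is a locally Lipschitz ODE in $C(S;\mathbb R^{1+d})$ while $\eta H_\tau\in\mathcal O$. Along it, $|a|$ does not increase. Also $|\dot w|\le C(1+|w|)$, since $\rho_\tau$ is bounded. On a bounded time interval the neurons thus stay in a compact set, and the entries of $H_\tau$ stay between two positive constants.

Differentiating (2) at its maximizer gives $\dot E_\tau=\frac\eta4\langle\rho_\tau,\dot H_\tau\rho_\tau\rangle$, which is (4). On a bounded interval, $|\dot E_\tau|\le C\|\rho_\tau\|^4\le CE_\tau$. So $E_\tau$ stays away from zero, and $\eta\lambda_1(H_\tau)$ stays away from $2$. The solution is therefore global.

Each $\Psi_\tau$ is the restriction of the flow of a smooth vector field, so the support of $\mu_\tau$ has nonempty interior. For $v\ne0$, the analytic function $\psi_v$ is not identically zero. Hence $\langle v,H_\tau v\rangle\ge\int\psi_v^2\,d\mu_\tau>0$. ∎

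### A.4 Proof of Theorem 1

**Expansions.** Let $\phi_j=a\sigma_j(w)$ and $\chi_{jkl}=\nabla^2\phi_j[\nabla\phi_k,\nabla\phi_l]$. Let $M_t$ be $\eta$ times the kernel of the $N$ neurons at step $t$, and put
$$\omega_t=\max_{j,k,l}\Big|\frac1N\sum_i\chi_{jkl}(\theta_i^{(t)})\Big| .$$
We have $\kappa_{jk}=\nabla\phi_j\cdot\nabla\phi_k$ and $\nabla\kappa_{jk}\cdot\nabla\phi_l=\chi_{jkl}+\chi_{kjl}$. While the neurons stay in a fixed compact set, Taylor expansion of (1) gives
$$\begin{aligned}F_{t+1}&=F_t-M_tr_t+O\big(\varepsilon(\omega_t+\varepsilon)\|r_t\|^2\big),\\ M_{t+1}&=M_t+O\big(\varepsilon(\omega_t+\varepsilon)\|r_t\|\big).\end{aligned}\tag{6}$$
Each $\chi_{jkl}$ is odd in $a$. Since $W_r$ is even in $a$, the measure $\mu_\tau$ remains invariant under $a\mapsto-a$. Thus $\int\chi_{jkl}\,d\mu_\tau=0$.

**Sampling.** For smooth $h$, let $Z(\tau)=\frac1N\sum_ih(\Psi_\tau(\theta_i^{(0)}))-\int h\,d\mu_\tau$. Both $Z$ and $Z'$ are averages of bounded, centered, independent variables. Hence
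$$\mathbb E\sup_{\tau\le\tau_1+1}|Z|\le\mathbb E|Z(0)|+\int_0^{\tau_1+1}\mathbb E|Z'|\,d\tau\le C\varepsilon .$$
Apply Markov's inequality to all $\kappa_{jk}$ and $\chi_{jkl}$. Define
$$e_t=\max_i|\theta_i^{(t)}-\Psi_{t/N}(\theta_i^{(0)})|,\qquad \zeta_t=\varepsilon+\max_{k\le t}e_k .$$
With probability at least $1-p/3$, as long as $\zeta_t\le\sqrt\varepsilon$,
$$\omega_t+\|M_t-\eta H_{t/N}\|\le C\zeta_t .\tag{7}$$
We argue up to the first failure of $\zeta_t\le\sqrt\varepsilon$, and show that it does not occur.

**Entry.** By Lemmas 1 and 3 there are $\delta>0$ and $q<1$ with the following property. For every $M$ in a compact neighborhood of the path $\{\eta H_\tau:\tau\le\tau_1+1\}$,
$$\|T_M(G)-g(M)\|_M\le q\|G-g(M)\|_M\quad\text{if}\quad\|G-g(M)\|_M\le\delta .\tag{8}$$
By the central limit theorem, $G_0$ converges in law to a Gaussian with mean $-y$ and covariance $(\int\phi_j\phi_k\,d\mu_0)$. This covariance is nondegenerate by P2 and P3. For fixed $t_0$, (6) shows that $G_{t_0}-T_{\eta H_0}^{t_0}(G_0)\to0$ in probability.

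Lemma 2 therefore provides a $t_0$ such that, with probability at least $1-2p/3$ for large $N$, $\|G_0\|\le C$ and $G_{t_0}$ is within $\delta/2$ of $\pm g(M_{t_0})$ in $\|\cdot\|_{M_{t_0}}$. As $T_M$ is odd, we may take the plus sign. Up to step $t_0+1$, each neuron has moved by $O(\varepsilon)$.

**Tracking.** Put $b_t=\|G_t-g(M_t)\|_{M_t}$. For $t\ge t_0$, (6)–(8) give $b_{t+1}\le qb_t+C\varepsilon\zeta_t$. In particular $b_t$ stays below $\delta$. Since $\zeta_t$ is nondecreasing,
$$b_t+\|G_{t+1}-G_t\|\le C(q^t+\varepsilon\zeta_t).\tag{9}$$
Because $\ell'$ is odd and $1$-Lipschitz, the same bound holds for $\|r_t+r_{t+1}\|$. Expanding two steps of (1) gives
$$\theta_i^{(t+2)}-\theta_i^{(t)}=-\frac{\eta^2\varepsilon^2}2\nabla W_{r_t}(\theta_i^{(t)})+O\big(\varepsilon\|r_t+r_{t+1}\|+\varepsilon^3\big).$$
Here $W_{r_t}=W_{\ell'(G_t)}$ and $\|\ell'(G_t)-\rho_{t/N}\|\le C(b_t+\zeta_t)$. Comparing with (3) over a time $2\varepsilon^2$ yields
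$$e_{t+2}\le e_t+C\varepsilon^2\zeta_t+C\varepsilon q^t .$$
Summing over even and odd steps gives $\zeta_t\le C\varepsilon+C\varepsilon^2\sum_{k<t}\zeta_k$. By Grönwall's inequality, $\zeta_t\le C\varepsilon$ for $t\le\tau_1N$. This is less than $\sqrt\varepsilon$ for large $N$. The three estimates now follow from this bound, (7) and (9). ∎

### A.5 Proof of Proposition 1

We first record the consequences of P4. For $r$ with positive entries, let $w_r$ minimize $\psi_r$, and put $m_r=\psi_r(w_r)^2$.

**Lemma 4.** *Uniformly for $r$ in a compact subset of the open positive orthant, and for $|a|\le1$,*
$$\psi_r^2-m_r\ge c|w-w_r|^2,\qquad \psi_r|\nabla\psi_r|^2\ge c(\psi_r-\sqrt{m_r}),\qquad |\nabla W_r|^2\ge c(W_r-m_r).$$

*Proof.* The points $w_r$ are bounded, $m_r\ge c$, and $\psi_r$ is uniformly strongly convex on the unit ball around $w_r$. This gives the first two inequalities on that ball. Outside it, convexity gives $|\nabla\psi_r|\ge c$ and $\psi_r-\sqrt{m_r}\ge c|w-w_r|$, and both inequalities follow again.

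Convexity also gives
$$\nabla\psi_r\cdot\nabla_wW_r=2\psi_r|\nabla\psi_r|^2+2a^2\nabla^2\psi_r[\nabla\psi_r,\nabla\psi_r]\ge2\psi_r|\nabla\psi_r|^2 .\tag{10}$$
Hence $|\nabla W_r|\ge2\psi_r|\nabla\psi_r|$. Finally,
$$W_r-m_r\le2\psi_r(\psi_r-\sqrt{m_r})+|\nabla\psi_r|^2\le C\psi_r^2|\nabla\psi_r|^2 .\qquad∎$$

Now take $u=\sigma(w_*)/\|\sigma(w_*)\|$. Optimality of $w_*$ says that $\nabla\psi_u(w_*)=0$. So $w_u=w_*$ and $m_u=\lambda_*$. The proposition follows from $\lambda_1(H_\mu)\ge\int\psi_u^2\,d\mu$ and the first inequality of Lemma 4. ∎

### A.6 Proof of Theorem 2

**Case i.** Here $\eta H_0$ has spectrum in $(0,2)$, and $G_0$ is bounded in probability. While $G_t$ is bounded and $M_t$ is near $\eta H_0$, the matrix $M_t\Delta(G_t)-I$ is a uniform contraction in $\|\cdot\|_{M_t}$. By (6), $\|G_t\|_{M_t}$ then decays geometrically for large $N$. Each neuron moves by at most $C\varepsilon\sum_t\|r_t\|=O(\varepsilon)$, so both conditions persist.

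**A dissipation inequality.** From now on, $\eta>\eta_0$. Testing (2) with a fixed positive $r$ gives $E_0\ge E_\tau\ge\frac\eta4\int\psi_r^2\,d\mu_\tau-C$. By Lemma 4, the second moments of $\mu_\tau$ are bounded uniformly in $\tau$.

The entries of $H_\tau$ are therefore bounded above. They are also bounded away from zero, because half of the mass lies in a fixed ball. From $2g_\tau=\eta H_\tau\rho_\tau$, the entries of $g_\tau$ are bounded and comparable to one another. So $\rho_\tau/\|\rho_\tau\|$ stays in a compact subset of the positive orthant. Lemma 4, homogeneity in $r$, and (4) give
$$\dot E_\tau\le-c\|\rho_\tau\|^2\,\Gamma_\tau,\qquad \Gamma_\tau=\langle\rho_\tau,H_\tau\rho_\tau\rangle-m_{\rho_\tau}.\tag{11}$$

We have $\langle\rho_\tau,H_\tau\rho_\tau\rangle=\frac2\eta\langle\rho_\tau,g_\tau\rangle$, and $z-\ell'(z)\ge cz^3$ for bounded $z\geq 0$. Also $m_r\le\psi_r(w_*)^2\le\lambda_*\|r\|^2$. Therefore
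$$\Gamma_\tau\ge\Big(\frac2\eta-\lambda_*\Big)\|\rho_\tau\|^2+c\|\rho_\tau\|^4 .\tag{12}$$

**Case iii.** By (11), (12) and Lemma 1(c), $\dot E_\tau\le-cE_\tau^{3/2}$. So $E_\tau\le C\tau^{-2}$. Lemma 1(c) then gives $\lambda_1(H_\tau)-\lambda_*\le C/\tau$. Proposition 1, Theorem 1 and the law of large numbers finish this case.

**Case iv.** Let $H^w$ be the kernel of the point mass at $(0,w)$. Its top eigenvalue is $\|\sigma(w)\|^2\ge\lambda_*$, so $\eta H^w\in\mathcal O$. The smooth function $w\mapsto E(\eta H^w)$ tends to infinity with $|w|$. Let $w_\eta$ be a minimizer, with value $E_*>0$, and put $\rho_*=\rho(\eta H^{w_\eta})$ and $\psi_*=\psi_{\rho_*}$.

The gradient of this function at $w_\eta$ is $\frac\eta2\psi_*\nabla\psi_*$. Hence $\nabla\psi_*(w_\eta)=0$, and $w_\eta$ minimizes $\psi_*$. Testing (2) for $\eta H_\tau$ with $\rho_*$ gives
$$E_\tau-E_*\ge\frac\eta4\int(\psi_*^2-m_{\rho_*})\,d\mu_\tau\ge c\int|w-w_\eta|^2\,d\mu_\tau .\tag{13}$$
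Testing (2) for $\eta H^{w_\eta}$ with $\rho_\tau$ gives $E_\tau-E_*\le\frac\eta4\Gamma_\tau$. Moreover $\|\rho_\tau\|\ge c$, since $E_\tau\ge E_*$. By (11), $E_\tau-E_*$ decays exponentially, and so does the last integral in (13).

We next make the convergence uniform on $S$. Let $\hat H_\tau$ be the kernel obtained from $\mu_\tau$ by moving every $w$ to $w_\eta$. Then $\|H_\tau-\hat H_\tau\|\le Ce^{-c\tau}$, and both $\eta H_\tau$ and $\eta\hat H_\tau$ stay in a compact subset of $\mathcal O$. Since $\nabla\psi_*(w_\eta)=0$, we have $\hat H_\tau\rho_*=H^{w_\eta}\rho_*$. Uniqueness in Lemma 1 gives $\rho(\eta\hat H_\tau)=\rho_*$. Hence $\|\rho_\tau-\rho_*\|\le Ce^{-c\tau}$.

Along any trajectory of (3), put $\xi=\psi_*(w)-\psi_*(w_\eta)$. By (10) and Lemma 4,
$$\dot\xi\le-\frac{\eta^2}2\psi_*|\nabla\psi_*|^2+Ce^{-c\tau}(1+|w|)\le-c\xi+Ce^{-c\tau}(1+\xi).$$
So $|w-w_\eta|\le Ce^{-c\tau}$ uniformly on $S$, and then also $|\dot a|\le Ce^{-c\tau}$. This proves the convergence of $\Psi_\tau$. The range of the limiting kernel lies in the span of $\sigma(w_\eta)$ and its $d$ partial derivatives. Theorem 1 transfers the bound on $w$ to gradient descent.

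**Case ii: the limit.** Now (11), (12) and Lemma 1(c) give $\dot E_\tau\le-cE_\tau$. Hence $\|g_\tau\|$ and $\|\rho_\tau\|$ decay exponentially, and $\lambda_1(H_\tau)\to2/\eta$.

The velocity in (3) is at most $C\|\rho_\tau\|^2(1+|w|)$, so all trajectories stay in a fixed ball. On that ball its Lipschitz constant is at most $C\|\rho_\tau\|^2$, which is integrable. Thus $\Psi_\tau$ converges uniformly to a bi-Lipschitz map $\Psi_\infty$. Its image has nonempty interior, so $H_\infty$ is positive definite.

The matrix $\eta H_\infty$ has the simple top eigenvalue $2$, with a positive unit eigenvector $v$. Its other eigenvalues lie in $(0,2)$. Since $g_\tau$ is the Perron vector of $\eta H_\tau\Delta(g_\tau)$, we have $g_\tau/\|g_\tau\|\to v$. By Lemma 4,
$$\gamma:=\int|\nabla W_v|^2\,d\mu_\infty\ge c\,(2/\eta-\lambda_*)>0 .$$

**Case ii: removing the oscillation.** To follow gradient descent for all time, we use a corrector, as is standard in averaging. Set
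$$z_t=\eta M_t^{-1}F_t,\qquad \tilde\theta_i^{(t)}=\theta_i^{(t)}-\varepsilon\nabla V_{z_t}(\theta_i^{(t)}).$$
While the neurons and $M_t^{-1}$ are bounded, (6) gives
$$u_t:=z_{t+1}-z_t+\eta r_t=O\big(\varepsilon(\omega_t+\varepsilon)\|F_t\|^2\big).$$
Substituting (1), we find $\tilde\theta_i^{(t+1)}-\tilde\theta_i^{(t)}=R_t(\theta_i^{(t)})$, where
$$R_t(\theta)=-\varepsilon\nabla V_{u_t}(\theta)-\varepsilon\Big[\nabla V_{z_{t+1}}\big(\theta-\eta\varepsilon\nabla V_{r_t}(\theta)\big)-\nabla V_{z_{t+1}}(\theta)\Big].\tag{14}$$
In particular, on a fixed ball,
$$\|R_t\|_{C^1}\le C\varepsilon^2\|F_t\|^2 .\tag{15}$$

**Case ii: convergence.** Fix a small $\delta_1$, then $\delta\ll\delta_1^2$. The constants below depend on neither. Put $\theta_i^\infty=\Psi_\infty(\theta_i^{(0)})$. Choose $\tau_1$ large, and then $N$ large with $\varepsilon\ll\delta$. By Theorem 1 and the law of large numbers, the following hold with probability tending to one:

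- At $t_1=\lfloor\tau_1N\rfloor$, we have $\max_i|\theta_i^{(t_1)}-\theta_i^\infty|\le\delta$ and $\|G_{t_1}\|\le\delta$.
- The angle between $G_{t_1}$ and the line $\mathbb Rv$ is at most $\delta$.
- The averages of $\kappa_{jk}$, $\chi_{jkl}$ and $|\nabla W_v|^2$ over the $\theta_i^\infty$ are within $\delta$ of their integrals against $\mu_\infty$.

We argue from $t_1$ for as long as
$$\max_i|\theta_i^{(t)}-\theta_i^\infty|\le\delta_1,\qquad\|G_t\|\le\delta_1 .\tag{16}$$
Under (16), $\omega_t=O(\delta_1)$ and $G_{t+1}=(\eta H_\infty-I)G_t+O(\delta_1\|G_t\|)$. The eigenvalue $1$ of $\eta H_\infty-I$ strictly dominates the others in modulus. So the angle between $G_t$ and $\mathbb Rv$ stays $O(\delta_1)$.

Up to errors $O(\delta_1\|F_t\|)$, we then have $r_t=\pm\|F_t\|v$ and $z_{t+1}=-\frac\eta2r_t$. Equation (14) becomes
$$R_t(\theta_i^{(t)})=-\frac{\eta^2}4\varepsilon^2\|F_t\|^2\big(\nabla W_v(\theta_i^\infty)+O(\delta_1)\big).$$
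The top eigenvalue of the kernel of the corrected neurons is simple, so it is differentiable. In one step it changes by $-\frac{\eta^2}4\varepsilon^2\|F_t\|^2(\gamma+O(\delta_1))$. Put $s_t=\varepsilon^2\sum_{t_1\le k<t}\|F_k\|^2$. The correction has size $O(\varepsilon)$, so
$$\lambda_1(M_t)\le2+C\delta-cs_t,\qquad \max_i|\theta_i^{(t)}-\theta_i^\infty|\le C(\delta+s_t).\tag{17}$$

The entries of $G_t$ are comparable in size, so $\Delta(G_t)\preceq(1-c\|G_t\|^2)I$. The norm of $M_t\Delta(G_t)-I$ in $\|\cdot\|_{M_t}$ is its top eigenvalue. Hence (6) and (17) give
$$\|G_{t+1}\|_{M_{t+1}}\le\big(1+C\delta-cs_t-c\|G_t\|^2\big)\|G_t\|_{M_t}.$$
This implies that $\|G_t\|^2\le C\delta$ throughout. If $s_t$ ever reaches a sufficiently large multiple of $\delta$, then $\|G_t\|_{M_t}$ decays by a factor $1-\delta$ at every later step. After that, $s_t$ grows by only $O(\varepsilon^2)$. In either case $s_t\le C\delta$. By (17), condition (16) never fails.

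Thus $\sum_t\|F_t\|^2<\infty$, and the loss tends to zero. By (15), the corrected neurons converge, and so do the neurons. Their limits are within $C\delta$ of the $\theta_i^\infty$. As $\delta$ is arbitrary, the final sharpness is $2/\eta+o(1)$.

**Case ii: distances.** With probability tending to one, the neurons and $M_t^{-1}$ are bounded by fixed constants for all $t\ge0$, and
$$\varepsilon^2\sum_{t\ge0}\|F_t\|^2\le\int_0^\infty\|g_\tau\|^2d\tau+1 .$$
The correction $\theta\mapsto\tilde\theta$ changes distances by a factor $1+o(1)$. By (15), step $t$ changes distances between corrected neurons by a factor $1+O(\varepsilon^2\|F_t\|^2)$. The product of these factors stays between two positive constants. ∎

### A.7 Proof of Theorem 3

By (4), $E_\tau$ decreases to a limit. If the limit is zero, Lemma 1(c) gives alternative i.

Otherwise, the formula in Lemma 1(c) shows that the bounded vectors $\rho_\tau$ stay away from zero. The dissipation in (4) is integrable, so it tends to zero outside a set of times of finite measure. Take a sequence of such times along which $\mu_\tau\to\mu$ vaguely. Pass to a subsequence on which $\rho_\tau\to r$. Then $r\ge0$, $r\ne0$, and $\nabla W_r=0$ on the support of $\mu$.

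If $a\ne0$, the equation $\partial_aW_r=2a|\nabla\psi_r|^2=0$ gives $\nabla\psi_r=0$. If $a=0$, the equation $\nabla_wW_r=2\psi_r\nabla\psi_r=0$ gives the same, since $\psi_r>0$. This is alternative ii. The last claim follows from $\lambda_1(H_\tau)\ge\int\psi_{\mathbf 1}^2\,d\mu_\tau$. ∎

### A.8 Proof of Proposition 2

The derivative bounds in P2 are immediate, and $e^z/(1+e^z)<\ln(1+e^z)$. For linear independence, restrict to a line $\mathbb Re$ on which the numbers $|e\cdot x_j|$ are distinct and nonzero. The Taylor series of the $\sigma_j$ then have distinct radii of convergence $\pi/|e\cdot x_j|$.

The half-space condition implies that the inputs span $\mathbb R^d$ and that $\max_jw\cdot x_j\ge c|w|$. This gives P4. Spanning inputs that sum to zero satisfy the condition.

For such inputs, Jensen's inequality gives $\|\sigma(w)\|\ge\psi_{\mathbf 1}(w)\ge\ln2$, with equality at $w=0$. So $\lambda_*=(\ln2)^2$ and $w_*=0$. For $\eta>\eta_c$, uniqueness in Lemma 1 makes $\rho(\eta H^0)$ a multiple of $\mathbf 1$. Testing (2) with this vector shows that $E(\eta H^w)>E(\eta H^0)$ for $w\ne0$. Hence $w_\eta=0$.

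Finally, let $\|u\|=1$ with $\int\psi_u\,d\mu_0=0$, which is one linear condition. Cauchy–Schwarz gives $|\nabla\psi_u|^2\le\lambda_1(\Sigma)$. The cube has Poincaré constant $4/\pi^2$, and $\int a^2d\mu_0=1/3$. Thus
$$\langle u,H_0u\rangle\le\Big(\frac4{\pi^2}+\frac13\Big)\lambda_1(\Sigma)<\frac34\lambda_1(\Sigma).$$
The min–max principle gives the claim. ∎

### A.9 Proof of Proposition 3

Property P2 follows as in A.8. For the second claim we use two published theorems.

- Ax (1971): if $m\ge1$ analytic germs $z_1,\dots,z_m$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.
- Wilkie (1996): the real exponential field is o-minimal. In particular, the finite sets in a family defined by polynomials and exponentials have uniformly bounded size.

For almost all inputs, their coordinates are algebraically independent over $\mathbb Q$. Let $J=\{j:r_j\ne0\}$. A critical point of $\psi_r$ satisfies
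$$\sum_{j\in J}r_j\sigma_j(1-\sigma_j)x_j=0 .\tag{18}$$
If $|J|\le d$, these $x_j$ are linearly independent, and there is no solution.

Suppose $|J|>d$ and some solution is not isolated. By the curve selection lemma, there is a nonconstant analytic arc $w$ of solutions. Let $k$ be the dimension of the space of $b\in\mathbb Q^J$ for which $\sum_jb_jx_j\cdot w$ is constant. By algebraic independence, the vectors $\sum_jb_jx_j$ span a space of dimension $\min(k,d)$. Hence $k<d$, and $\mathbb C(w)$ has transcendence degree at most $d-k$.

Equation (18) imposes $d$ independent linear relations on the functions $\sigma_j(1-\sigma_j)$. So the exponentials $e^{w\cdot x_j}$, $j\in J$, have transcendence degree at most $|J|-d$. The total is at most $|J|-k$, whereas Ax's theorem gives at least $|J|-k+1$.

All solutions are therefore isolated. By o-minimality they form a finite set, whose size is bounded in terms of $n$ and $d$. ∎
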